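# Every-Horizon Lower Bounds for Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax excess risk of agnostic learning of a VC class is of order $n^{-1/2}$, but the hard distribution changes with $n$. For a fixed distribution, Hanneke and Moran (2026) showed that, for classes such as halfspaces, any rate $o(n^{-1/2})$ can be forced at infinitely many sample sizes. We determine what one distribution can force at *all* large horizons $T$, measured by the cumulative excess risk.

For halfspaces in $\mathbb R^d$ there are three different answers. The rate is $\sqrt T/(\log T)^{1+o(1)}$ against empirical risk minimization (ERM), $\sqrt T/(\log T)^{1+1/(2d)+o(1)}$ against the best proper learner, and $\sqrt T\exp(-\Theta(\sqrt{\log T/d}))$ against the best unrestricted learner. The upper bounds hold for every class of VC dimension $d$. The last rate is tight, up to the constant in the exponent, for every VC class with an infinite Littlestone tree. We also strengthen the classical guarantee for ERM: in VC dimension $v$, its expected excess risks satisfy $\sum_n\varepsilon_n/\sqrt n=O(\sqrt v)$, and this summability condition is exact. The lower bounds adapt the multi-instance construction that He and Gu (2025) introduced for contextual bandits.

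## 1 Introduction

We study binary classification from i.i.d. examples, where the learner competes with the best member of a class $\mathcal H$ and the distribution is arbitrary. Let $\varepsilon_n$ be the expected excess risk after $n$ examples. For VC dimension $v$ and $n\ge v$, its minimax value is $\Theta(\sqrt{v/n})$ (Vapnik and Chervonenkis, 1974; Talagrand, 1994). This lower bound uses a different distribution for each $n$, so it does not describe the learning curve of any one problem. The sharpest general results for a fixed distribution are the following.

**Theorem 1.1** (Hanneke and Moran, 2026, restricted to VC classes). *Let $\mathcal H$ be a VC class that shatters an infinite Littlestone tree. Some learner has $\varepsilon_n=o(n^{-1/2})$ for every distribution. For every positive $\psi(n)=o(n^{-1/2})$ and every learner, some distribution gives $\varepsilon_n\ge\psi(n)$ for infinitely many $n$.*

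**Theorem 1.2** (Hanneke and Xu, 2025). *Let $\mathcal H$ be an infinite VC class. Every ERM has $\varepsilon_n=o(n^{-1/2})$ for every distribution. For every $\psi(n)=o(n^{-1/2})$, some distribution and some ERM give $\varepsilon_n\ge\psi(n)$ for infinitely many $n$.*

Both lower bounds hold only along a subsequence, which may be arbitrarily sparse. They do not say whether a learning problem can remain hard as data accumulate. For halfspaces, they also give ERM and the optimal learner the same rate. This leaves the following question open:

> *How large an excess risk can a single distribution force at every horizon?*

### 1.1 Our Contributions

We answer this question for VC classes. Write $\mathrm{Regret}(T)=\sum_{n<T}\varepsilon_n$. The table gives the largest regret that one distribution can force at all large $T$ for halfspaces in $\mathbb R^d$.

| Learner | Every-horizon rate | Result |
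|---|---|---|
| ERM | $\sqrt T/(\log T)^{1+o(1)}$ | Theorems 4.2 and 5.5 |
| Best proper learner | $\sqrt T/(\log T)^{1+1/(2d)+o(1)}$ | Theorem 5.3 |
| Best learner | $\sqrt T\exp(-\Theta(\sqrt{\log T/d}))$ | Theorem 5.1 |

In particular, "infinitely many $n$" cannot be replaced by "all large $n$" in Theorems 1.1 and 1.2.

Our starting point is an idea of He and Gu (2025). Their bandit lower bound must withstand an adversary who helps the learner by effectively ending the game at a favorable moment. They keep a separate hard instance for each dyadic range of horizons, place these instances on orthogonal coordinates, and visit them cyclically. We develop this idea in three steps.

- **One instance per scale.** When the VC dimension is large enough to be divided among $J$ scales, their construction forces regret $\Omega(\sqrt{vT}/J)$ at all of these scales. A potential argument for ERM shows that the loss of the factor $J$ is necessary.
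- **Nested instances.** With infinitely many scales, the dimension must be reused. Against arbitrary learners we cycle through $d$ Littlestone trees, descending one level per visit. Against proper learners, each scale spoils a small cap of the halfspaces that are still optimal.
- **Matching learners.** At many scales, the set of nearly optimal hypotheses hardly shrinks. We give a proper rule and a voting rule that profit from such scales without identifying them.

**Notation.** The symbols $c,C$ denote positive absolute constants, and $c_d,C_d$ may depend on $d$. Their values may change between lines. Logarithms are natural, and $\mathrm{clip}(z)=\max\{-1,\min\{1,z\}\}$.

## 2 Related Work

**Lower Bounds for a Fixed Distribution.** Without a restriction on the class, convergence can be arbitrarily slow at every sample size (Devroye, Györfi and Lugosi, 1996, Chapter 7). For realizable problems, Antos and Lugosi (1998) proved lower bounds of order $1/n$ that hold infinitely often. Bousquet et al. (2021, 2023) developed this into a general theory of universal rates, and Theorems 1.1 and 1.2 are its agnostic counterparts. Mathiasen, Qian and Zhivotovskiy (2026) determine the agnostic minimax risk at each value of the optimal error, where the hard distribution may again depend on $n$. We are not aware of earlier matching every-horizon bounds for agnostic learning.

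**Related Techniques.** Our potential for ERM plays the role of the mean width in nested convex body chasing (Bubeck et al., 2020). We control it by the soft-max form of Lindeberg's method (Chatterjee, 2005). Lecué and Mendelson (2010) used Gaussian approximation to prove lower bounds for ERM. Our learners combine covers built from unlabeled data (Hopkins et al., 2022), variance-sensitive elimination (Dasgupta, Hsu and Monteleoni, 2007), and the counting argument of the halving algorithm (Littlestone, 1988).

## 3 Preliminaries

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$ and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a class of measurable functions. We assume that every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subclass. This holds for the halfspaces $h_{\mathbf w}(x)=\mathrm{sign}\langle\mathbf w,(x,1)\rangle$ in $\mathbb R^d$, where $\mathbf w\in\mathbb S^d$ and $\mathrm{sign}(0)=1$.

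A predictor $f:\mathcal X\to[-1,1]$ outputs the label $+1$ with probability $(1+f(x))/2$. Its error and excess risk are

$$\mathrm{er}(f)=\tfrac12\mathbb E[1-Yf(X)],\qquad \Delta(f)=\mathrm{er}(f)-\inf_{h\in\mathcal H}\mathrm{er}(h).$$

Both are affine in $f$. Let $D(h,h')=P(h(X)\ne h'(X))$, and let $\widehat{\mathrm{er}}$ and $\widehat D$ be the empirical versions of $\mathrm{er}$ and $D$.

A learner, possibly randomized, maps $n$ examples to a predictor $\hat f_n$. It is *proper* if $\hat f_n\in\mathcal H$, and it is an *ERM* if $\hat f_n$ minimizes $\widehat{\mathrm{er}}$ over $\mathcal H$. Define

$$\varepsilon_n=\mathbb E\,\Delta(\hat f_n),\qquad \mathrm{Regret}(T)=\sum_{n=0}^{T-1}\varepsilon_n,\qquad \bar\varepsilon_T=\sup_{n\ge T}\varepsilon_n .$$

A function $R$ is an *every-horizon lower bound* for a family of learners if each learner in the family has a distribution on which $\mathrm{Regret}(T)\ge R(T)$ for all large $T$.

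We use two properties of a class.

- **Growth exponent $d$.** The number $\Pi(n)$ of labelings that $\mathcal H$ induces on $n$ points is at most $(2n)^d$ for all $n\ge1$. This holds for classes of VC dimension $d$, and for halfspaces in $\mathbb R^d$, where $\Pi(n)\le2\sum_{i\le d}\binom{n-1}{i}$.
- **$d$ independent trees.** There are $d$ infinite binary trees whose nodes carry points of $\mathcal X$, with the two edges below each node labeled $\pm1$. For any choice of a finite path from the root of each tree, some $h\in\mathcal H$ agrees with all $d$ paths.

For $d=1$, the second property is the existence of an infinite Littlestone tree. Halfspaces in $\mathbb R^d$ have $d$ independent trees. Tree $i$ performs binary search over dyadic $s\in(0,1)$ using the points $\mathbf e_i/s$, which lie in $\{x:\langle\mathbf u,x\rangle\ge1\}$ exactly when $u_i\ge s$.

**Remark 3.1.** A learner that rotates through guesses as $n$ varies may be accurate at isolated sample sizes by luck. The regret and the envelope $\bar\varepsilon_T$ are insensitive to this, and we prove Theorems 5.1 and 5.3 for both. For ERM we characterize the lower bounds on $\varepsilon_n$ itself.

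## 4 Every-Horizon Lower Bound with a Bounded Range of Horizons

We begin with the case in which each scale can be given its own share of the dimension.

### 4.1 Main Results

**Theorem 4.1.** *Let $J\ge1$ be an integer and let $\mathcal H$ have VC dimension $v\ge64J\log(2J)$. Then*

$$\inf_{\text{learners}}\ \sup_P\ \min_{v\le T\le4^Jv}\frac{\mathrm{Regret}(T)}{\sqrt T}=\Theta\Big(\frac{\sqrt v}{J}\Big).$$

The upper bound follows from an inequality that ties all sample sizes together.

**Theorem 4.2.** *For every class of VC dimension $v\ge1$, every ERM and every distribution,*

$$\sum_{n=1}^\infty\frac{\varepsilon_n}{\sqrt n}\le C\sqrt v .$$

**Remark 4.3.** The classical bound $\varepsilon_n\le C\sqrt{v/n}$ allows each dyadic range of sample sizes to contribute order $\sqrt v$ to this sum. Theorem 4.2 says that all ranges together contribute no more than that.

### 4.2 Proof of Theorem 4.1

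Throughout Section 4, let $m_j=4^jv$.

*Lower bound.* Let $X$ be uniform on a shattered set of size $v$. Choose disjoint subsets $G_0,\dots,G_{J-1}$ of it, each of size $r=\lfloor v/J\rfloor\ge v/(2J)$. Draw independent uniform signs $b_x$ and put $\gamma_j=2^{-j}/4$. Set $\mathbb E[Y\mid X=x]=b_x\gamma_j$ on $G_j$, and let the remaining labels be fair coins. Then

$$\Delta(f)=\sum_j\frac{\gamma_j}{2v}\sum_{x\in G_j}\big(1-b_xf(x)\big)\ge0.$$

For $n<m_j$, let $E_{j,n}$ be the event $\sum_{x\in G_j}b_x\hat f_n(x)>r/2$. Let $\mathbb P$ be the joint law of the signs, the $n$ examples and the learner's randomness. Let $\mathbb Q$ be the same law with $\gamma_j$ replaced by $0$.

Under $\mathbb Q$, the output is independent of the signs on $G_j$, so Hoeffding's inequality gives $\mathbb Q(E_{j,n})\le e^{-r/8}$. Moreover,

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=(1+\gamma_j^2r/v)^n\le e^{r/16}.$$

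By Cauchy–Schwarz, $\mathbb P(E_{j,n})\le e^{-r/32}\le1/(2J)$. Hence some fixed sign vector $b$ satisfies

$$\sum_j\frac1{m_j}\sum_{n<m_j}\mathbb P(E_{j,n}\mid b)\le\frac12 .$$

For this $b$, every $j<J$ and every $T\in[m_j,4m_j]$,

$$\mathrm{Regret}(T)\ge\frac{m_j}2\cdot\frac{\gamma_j}{2v}\cdot\frac r2=\frac{2^jr}{32}\ge\frac{\sqrt{vT}}{128J}.$$

*Upper bound.* For ERM, exchanging the order of summation and applying Theorem 4.2 gives

$$\sum_{T\ge1}\mathrm{Regret}(T)\,T^{-3/2}\le C\sqrt v. \tag{1}$$

Since $\sum_{T=v}^{m_J}1/T\ge J$, some $T\in[v,m_J]$ has $\mathrm{Regret}(T)/\sqrt T\le C\sqrt v/J$. ∎

### 4.3 Proof of Theorem 4.2

Let $\mathbb G_n(h)=\sqrt n\,(\mathrm{er}(h)-\widehat{\mathrm{er}}(h))$, and for $\beta\ge0$ define

$$\Phi_n(\beta)=\mathbb E\sup_{h\in\mathcal H}\big[\mathbb G_n(h)-\beta\Delta(h)\big].$$

This function is nonincreasing in $\beta$. It is nonnegative because $\mathbb G_n$ is centered and $\inf_h\Delta(h)=0$, and it is at most $C\sqrt v$ by Lemma E.1(a). The next lemma, proved in Appendix D, shows that it depends only weakly on $n$.

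**Lemma 4.4.** *For $j\ge0$, $n,n'\ge m_j$ and $\beta\ge0$,*

$$|\Phi_n(\beta)-\Phi_{n'}(\beta)|\le e_j:=C\sqrt v\,(j+1)2^{-j/3}.$$

An ERM maximizes $\mathbb G_n(h)-\sqrt n\,\Delta(h)$. Evaluating the expression inside $\Phi_n(\beta)$ at the ERM therefore gives

$$\Phi_n(\beta)\ge\Phi_n(\sqrt n)+(\sqrt n-\beta)\varepsilon_n .$$

Let $\phi_j=\Phi_{m_j}(\sqrt{m_j})$. For $j\ge1$ and $m_j\le n<m_{j+1}$, take $\beta=\sqrt{m_{j-1}}$. Monotonicity and Lemma 4.4 yield

$$\tfrac12\sqrt{m_j}\,\varepsilon_n\le\Phi_n(\sqrt{m_{j-1}})-\Phi_n(\sqrt{m_{j+1}})\le\phi_{j-1}-\phi_{j+1}+2e_{j-1}.$$

The sum of $n^{-1/2}$ over this range is at most $3\sqrt{m_j}$, and the terms with $n<4v$ contribute at most $4\sqrt v$. Telescoping, we obtain

$$\sum_{n\ge1}\frac{\varepsilon_n}{\sqrt n}\le4\sqrt v+6(\phi_0+\phi_1)+12\sum_{j\ge0}e_j\le C\sqrt v.\qquad∎$$

## 5 Every-Horizon Lower Bounds with Unbounded Horizons

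We now fix the class and let the horizon tend to infinity. The answer then depends on the type of learner. Let $\mathcal N=\{2^{8^k}:k\ge1\}$.

### 5.1 Main Results

#### 5.1.1 Arbitrary Learners

**Theorem 5.1.**

*(a) Suppose $\mathcal H$ has $d$ independent trees. For every learner there is a distribution such that, for all $T\ge4d$,*

$$\min\{\mathrm{Regret}(T),T\bar\varepsilon_T\}\ge c\sqrt{T/d}\,\exp\big(-3\sqrt{\log T/d}\big).$$

*(b) Suppose $\mathcal H$ has growth exponent $d$. There is a learner such that, for every distribution and every $N\in\mathcal N$ with $N\ge C_d$, some $T\in[N^{1/2},N^{3/4}]$ satisfies*

$$\max\{\mathrm{Regret}(T),T\bar\varepsilon_T\}\le\sqrt T\exp\big(-\tfrac1{200}\sqrt{\log T/d}\big).$$

**Remark 5.2.** This gives a dichotomy for VC classes. With an infinite Littlestone tree, the every-horizon rate is $\sqrt T e^{-\Theta(\sqrt{\log T})}$, with constants depending on the class. Without one, the near-exponential rates of Hanneke and Moran (2026) give regret bounded above for every distribution, under their measurability condition. For halfspaces, both parts hold with the same $d$.

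#### 5.1.2 Proper Learners

**Theorem 5.3.** *Let $R_d(T)=\sqrt T/(\log T)^{1+1/(2d)}$.*

*(a) For every proper learner of halfspaces in $\mathbb R^d$ there is a distribution such that, for all $T\ge C_d$,*

$$\min\{\mathrm{Regret}(T),T\bar\varepsilon_T\}\ge c_dR_d(T)(\log\log T)^{-4}.$$

*(b) Suppose $\mathcal H$ has growth exponent $d$. There is a proper learner such that, for every distribution and every $N\in\mathcal N$ with $N\ge C_d$, some $T\in[N^{1/2},N^{3/4}]$ satisfies*

$$\max\{\mathrm{Regret}(T),T\bar\varepsilon_T\}\le C_dR_d(T)(\log\log T)^4.$$

**Remark 5.4.** In both upper bounds, the good horizon depends on the distribution but not on the sample, and the learner does not know it. By Theorem 1.1, these bounds cannot hold at all horizons.

#### 5.1.3 Empirical Risk Minimization

**Theorem 5.5.** *Let $\mathcal H$ be the halfspaces in $\mathbb R^d$ and let $\psi$ be positive and nonincreasing. If $\sum_n\psi(n)/\sqrt n<\infty$, there is a distribution on which every ERM has $\varepsilon_n\ge\psi(n)$ for all large $n$. If the sum diverges, no distribution and no ERM have this property.*

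Thus one distribution keeps the regret of ERM above $\sqrt T/(\log T\,(\log\log T)^2)$ at all large horizons. By (1), none keeps it above $\sqrt T/\log T$.

### 5.2 Proof of Theorem 5.1(a)

Number the levels of each tree from $1$, and give each node at level $l$ mass $2\cdot4^{-l}/d$. These masses sum to one. An example is generated by drawing a node, taking its point as $X$, and drawing $Y$ with a mean that depends on the node. Initially all means are zero.

We construct one path in each tree, visiting the trees cyclically. Stage $k\ge1$ acts on the current node of the visited tree, which is at level $l_k=\lceil k/d\rceil$. Let $x_k$ be its point and $p_k=2\cdot4^{-l_k}/d$ its mass. Put

$$n_0=d,\qquad n_k=4^{l_k}n_{k-1},\qquad \gamma_k=\frac1{4\sqrt{n_kp_k}}<1,\qquad I_k=[n_k/2,n_k).$$

Let $P_{k-1}$ be the distribution before stage $k$. Choose a sign $b_k$ such that

$$b_k\sum_{n\in I_k}\mathbb E_{P_{k-1}}\hat f_n(x_k)\le0 .$$

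Give the node the mean $b_k\gamma_k$ and move to its child along the edge $b_k$.

Let $P$ be the limiting distribution. Since $\mathcal H$ realizes every finite part of the paths,

$$\Delta(f)=\tfrac12\sum_kp_k\gamma_k\big(1-b_kf(x_k)\big)\ge0 .$$

Even if the drawn node is revealed to the learner,

$$\mathrm{KL}(P\,\|\,P_{k-1})\le\sum_{i\ge k}p_i\gamma_i^2\le\frac1{12n_k}.$$

For $n<n_k$, Pinsker's inequality bounds the total variation distance between the two laws of $n$ examples by $1/4$. Replacing $P_{k-1}$ by $P$ thus changes $\mathbb E\hat f_n(x_k)$ by at most $1/2$. Under $P$, the average of $\varepsilon_n$ over $I_k$ is therefore at least

$$p_k\gamma_k/4=\tfrac1{16}\sqrt{p_k/n_k}.$$

For $n_k\le T<n_{k+1}$, the intervals $I_k$ and $I_{k+2}$ give

$$\mathrm{Regret}(T)\ge\tfrac1{32}\sqrt{p_kn_k},\qquad T\bar\varepsilon_T\ge\tfrac T{16}\sqrt{p_{k+2}/n_{k+2}} .$$

Since $l_{k+2}\le k/d+3$, both quantities are at least $c\sqrt{T/d}\,8^{-k/d}$. Finally, $\log_4T\ge\sum_{i\le k}l_i\ge k^2/(2d)$, so $8^{-k/d}\ge\exp(-3\sqrt{\log T/d})$. ∎

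### 5.3 Proof Sketch of Theorems 5.1(b) and 5.3

Divide $\mathcal H$ into $L^{O(d)}$ cells of diameter $L^{-2}$. ERM within a cell is more accurate than global ERM by a factor of about $L$. As $n$ grows, fewer cells remain nearly optimal, and the logarithm of their number can fall by only $O(d\log L)$ in total.

Split the horizons up to $N$ into $W\approx\log N/\log L$ windows. In most windows, only a fraction $O(d\log L/W)$ of the nearly optimal cells drops out. A vote needs this fraction to be a small constant, which permits $\log L\approx\sqrt{\log N/d}$.

A proper learner instead picks a random cell. It picks one that drops out with probability about $1/W$. In most windows, such a cell is within distance about $W^{-1/d}$ of a cell that remains, so the mistake costs about $W^{-1/(2d)}/\sqrt n$. This gives the exponent $1+1/(2d)$. The lower bound realizes the same trade-off by spoiling a cap of radius about $j^{-1/d}$ at the $j$th scale. Appendices A–C give the full proofs.

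## 6 Conclusion and Future Work

We determined how hard a single agnostic learning problem over a VC class can remain at all horizons. For halfspaces, this criterion separates ERM, optimal proper learning and optimal improper learning, although the three have the same minimax and universal rates. We have not determined the constant in the exponent of Theorem 5.1 or the powers of $\log\log T$ in Theorem 5.3. It is also open whether Theorem 5.1(b) extends to classes of infinite VC dimension whose universal rate is $o(n^{-1/2})$.

## Appendix A. Proof of Theorems 5.1(b) and 5.3(b)

We replace $\mathcal H$ by its countable subclass from Section 3, which leaves the optimal error unchanged. Its VC dimension is at most $C_d$.

### A.1 The Learners

Each $N\in\mathcal N$ defines an epoch of sample sizes $N^{1/8}\le n<N$. In the early epochs both learners run ERM. From now on, $N$ is sufficiently large in terms of $d$.

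Set $L=\lceil\log^2N\rceil$ for the proper learner and $L=\lfloor\exp(\frac1{100}\sqrt{\log N/d})\rfloor$ for the voting learner. Define

$$\rho=L^{-2},\quad m=L^3,\quad M=(2m)^d,\quad B=ML^4,\quad \iota=C_d\log L,\quad \tau_n=\sqrt{\iota/n},$$

with a sufficiently large constant in $\iota$. Since $L=N^{o(1)}$, we have $Bm\le N^{1/8}$.

Let $\mathcal U$ be the set of averages of finite lists of members of $\mathcal H$, and let

$$\mathcal F=\{\mathrm{clip}(2u-\mathrm{clip}(2u')):u,u'\in\mathcal U\}\supseteq\mathcal H .$$

Given $n$ examples, the learners proceed as follows.

1. Split the first $Bm$ points into $B$ blocks of size $m$. Each block partitions $\mathcal H$ into at most $M$ *cells*, according to the predictions on that block. Cells from different blocks are counted separately.
2. In each cell $c$, choose a minimizer $h_c$ of the empirical error on all $n$ examples.
3. Say that $c$ *survives* if
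$$\widehat{\mathrm{er}}(h_c)\le\widehat{\mathrm{er}}(h)+2\tau_n\sqrt{\widehat D(h_c,h)+3\rho}\quad\text{for all }h\in\mathcal H.$$
A cell containing a global ERM always survives.
4. The **proper learner** outputs $h_c$ for a uniformly random surviving cell.
5. The **voting learner** outputs some $f\in\mathcal F$ with $\widehat{\mathrm{er}}(f)<\min_{\mathcal H}\widehat{\mathrm{er}}-2\tau_n$, if one exists. Otherwise it outputs $\mathrm{clip}(2u')$, where $u'$ is the average of $h_c$ over the surviving cells.

Let $\omega=-\inf_{f\in\mathcal F}\Delta(f)\ge0$ be the advantage of $\mathcal F$ over $\mathcal H$. The next lemma shows that the vote can fail only when this advantage is large.

**Lemma A.1.** *If $u,u'\in\mathcal U$ and $\|u-u'\|_\infty\le1/2$, then $\Delta(\mathrm{clip}(2u'))\le2\Delta(u)+\omega$.*

*Proof.* Let $f=\mathrm{clip}(2u')$. Where $|u'|\le1/2$, we have $|2u-f|=2|u-u'|\le1$. Where $u'>1/2$, we have $f=1$ and $0\le u\le1$, so again $|2u-f|\le1$. The case $u'<-1/2$ is symmetric. Hence $2u-f\in\mathcal F$, and $-\omega\le\Delta(2u-f)=2\Delta(u)-\Delta(f)$. ∎

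Let $\xi_n=\sup_{f\in\mathcal F}|\widehat{\mathrm{er}}(f)-\mathrm{er}(f)|$. Averaging does not increase Rademacher complexity, so by contraction the complexity of $\mathcal F$ is at most a constant times that of $\mathcal H$. Symmetrization, Lemma E.1(a) and McDiarmid's inequality give

$$\mathbb E\xi_n^2\le\tau_n^2,\qquad \mathbb P(\xi_n>\tau_n)\le L^{-2}.$$

Three bounds hold for every sample.

- Each survivor satisfies $\Delta(h_c)\le4\tau_n+2\xi_n$.
- In the first case of step 5, the output satisfies $\Delta(f)\le2\xi_n-2\tau_n$.
- In the second case of step 5, $\omega\le2\tau_n+2\xi_n$.

Together with Lemma A.1 for $u=u'$, they show that both learners satisfy

$$\Delta(\hat f_n)\le C(\tau_n+\xi_n),\qquad\text{and hence}\qquad\varepsilon_n\le C\tau_n. \tag{2}$$

### A.2 Choice of the Horizon

For $s>0$, let $\mathcal H(s)=\{h\in\mathcal H:\Delta(h)\le s\}$. Let $Z(s)\in[1,M]$ be the expected number of labelings that $\mathcal H(s)$ induces on $m$ i.i.d. points. Set

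$$W=\Big\lfloor\frac{\log N}{32\log L}\Big\rfloor,\qquad \lambda=\frac{16d\log L}{W},\qquad \delta=25W^{-1/d}\log W,$$

and for $0\le i\le W$ let $T_i=N^{1/2}L^{8i}\le N^{3/4}$ and $s_i=\tau_{T_i}/L^2$. For both learners $W\to\infty$ with $N$, so we may assume $W\ge12$ and $\delta\le1$.

**Lemma A.2.** *Some $i\in\{1,\dots,W\}$ satisfies all of the following.*

1. $\log(Z(s_{i-1})/Z(s_i))\le\lambda$.
2. *Every $h\in\mathcal H(s_{i-1})$ has some $h'\in\mathcal H(s_i)$ with $D(h,h')\le\delta$.*
3. $\omega\notin(s_i,s_{i-1}]$.

*Proof.* The logarithms in item 1 are nonnegative and sum to at most $\log M\le4d\log L$. Thus at most $W/4$ indices violate item 1. At most one index violates item 3.

Suppose that $k\ge W/4$ indices violate item 2, and choose a witness $h$ for each. The sets $\mathcal H(s_i)$ are nested, so the witnesses have pairwise distances greater than $\delta$. By a union bound, $\lceil2\delta^{-1}\log k\rceil$ random points distinguish all of them with positive probability. The growth bound gives $k\le(6\delta^{-1}\log k)^d$, so $\delta\le24W^{-1/d}\log W$, a contradiction.

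In total, at most $W/2+1<W$ indices are excluded. ∎

Fix such an $i$, which depends only on $P$ and $N$, and let $T=T_i$.

### A.3 Excess Risk near the Horizon

Fix $n\in[T/L^2,TL^2]$. This range lies in the epoch, and

$$s_i\le\tau_n/L,\qquad 6\tau_n\le s_{i-1}. \tag{3}$$

Let $\widehat Z(s)$ be the number of cells meeting $\mathcal H(s)$, divided by $B$. Let $\mathcal E$ be the event that $\xi_n\le\tau_n$ and the following hold.

- **(E1)** For all $h,h'\in\mathcal H$, we have $|\widehat D(h,h')-D(h,h')|\le\rho$ and
$$|\widehat{\mathrm{er}}(h)-\widehat{\mathrm{er}}(h')-\mathrm{er}(h)+\mathrm{er}(h')|\le\tau_n\sqrt{D(h,h')+\rho}.$$
- **(E2)** Every cell has $D$-diameter at most $\rho$.
- **(E3)** $|\widehat Z(s)-Z(s)|\le Z(s)/L$ for $s\in\{s_{i-1},s_i\}$.

For (E1), apply Lemma E.1(b) at the $O(\log L)$ dyadic radii between $\rho$ and $1$, using $n\ge N^{1/8}\gg\iota L^4$. By Lemma E.1(c), (E2) fails with probability at most $2B(4m)^{2d}2^{-L/2}\le L^{-2}$. For (E3), use $\mathrm{Var}\,\widehat Z(s)\le MZ(s)^2/B$ and Chebyshev's inequality.

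Thus $\mathbb P(\mathcal E^c)\le CL^{-2}$. By (2) and Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C\tau_n/L$ to $\varepsilon_n$. We now work on $\mathcal E$.

*Good cells.* Call a cell $c$ *good* if it contains some $h_0\in\mathcal H(s_i)$. For such a cell and any $h$, (E1) and (E2) give

$$\widehat{\mathrm{er}}(h_c)-\widehat{\mathrm{er}}(h)\le\widehat{\mathrm{er}}(h_0)-\widehat{\mathrm{er}}(h)\le s_i+\tau_n\sqrt{\widehat D(h_c,h)+3\rho}.$$

By (3), every good cell therefore survives. Comparing $h_c$ with $h_0$ also gives

$$\Delta(h_c)\le s_i+\tau_n\sqrt{2\rho}\le3\tau_n/L. \tag{4}$$

*Other survivors.* Every survivor has $\Delta(h_c)\le6\tau_n\le s_{i-1}$, so its cell meets $\mathcal H(s_{i-1})$. By (E3) and item 1 of Lemma A.2, the fraction $\alpha$ of survivors that are not good satisfies

$$\alpha\le1-\frac{\widehat Z(s_i)}{\widehat Z(s_{i-1})}\le1-e^{-\lambda}\,\frac{1-1/L}{1+1/L}\le\lambda+\frac2L. \tag{5}$$

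Item 2 gives each survivor an $h'\in\mathcal H(s_i)$ with $D(h_c,h')\le\delta$. The survival condition against $h'$ and (E1) then yield

$$\Delta(h_c)\le s_i+2\tau_n\sqrt{\delta+4\rho}+\tau_n\sqrt{\delta+\rho}\le4\tau_n(\sqrt\delta+2/L). \tag{6}$$

*The proper learner.* Combining (4)–(6) gives $\varepsilon_n\le C\zeta\tau_n$ with $\zeta=\lambda\sqrt\delta+1/L$.

*The voting learner.* In the first case of step 5, the excess risk is at most $0$. In the second case, $\omega\le4\tau_n\le s_{i-1}$, so item 3 and (3) give $\omega\le\tau_n/L$. Our choice of $L$ ensures

$$\lambda\le1024\,d\log^2L/\log N\le1/8,$$

and hence $\alpha\le1/4$. The average $u$ of $h_c$ over the good cells therefore satisfies $\|u-u'\|_\infty\le2\alpha\le1/2$. Lemma A.1 and (4) bound the excess risk by $7\tau_n/L$. Thus $\varepsilon_n\le C\zeta\tau_n$ with $\zeta=1/L$.

### A.4 Completing the Proof

Bound $\varepsilon_n$ by $1$ before the epoch, by (2) for $N^{1/8}\le n<T/L^2$, and by Section A.3 afterwards. Since $\zeta\ge1/L$ and $T\ge N^{1/2}$,

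$$\mathrm{Regret}(T)\le N^{1/8}+C\sqrt{\iota T}/L+C\zeta\sqrt{\iota T}\le C\zeta\sqrt{\iota T}.$$

For $TL^2<n<N$, (2) gives $\varepsilon_n\le C\tau_T/L$. In later epochs it gives $\varepsilon_n\le C_d\sqrt{\log n/n}\le\tau_T/L$, because $n\ge N\ge T^{4/3}$. Hence $T\bar\varepsilon_T\le C\zeta\sqrt{\iota T}$ as well.

For the voting learner, $C\sqrt\iota/L\le\exp(-\frac1{200}\sqrt{\log N/d})$ for large $N$. For the proper learner, $W=\Theta(\log N/\log\log N)$, so

$$\zeta\sqrt\iota\le C_d(\log\log N)^4(\log N)^{-1-1/(2d)}.$$

Since $N^{1/2}\le T\le N$, both upper bounds follow. ∎

## Appendix B. Proof of Theorem 5.3(a)

Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. Choose the marginal of $X$ so that $\bar X=(X,1)/\|(X,1)\|$ is uniform on the upper hemisphere. An odd function $\theta:\mathbb S^d\to[-1,1]$ defines a distribution through $\mathbb E[Y\mid X]=\theta(\bar X)$. For this distribution,

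$$\mathrm{er}(h_{\mathbf w})=\tfrac12\big(1-\mathcal T\theta(\mathbf w)\big),\qquad \mathcal T\theta(\mathbf w)=\int\theta(\mathbf z)\,\mathrm{sign}\langle\mathbf w,\mathbf z\rangle\,d\sigma(\mathbf z).$$

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\varphi_{\mathbf a,\rho}(\mathbf w)=\chi(\|\mathbf w-\mathbf a\|^2/\rho^2)$, and let $B(\mathbf a,\rho)$ be the cap of Euclidean radius $\rho$ around $\mathbf a$. The following lemma is proved in Appendix D.

**Lemma B.1.** *For $\mathbf a\in\mathbb S^d$ and $0<\rho\le1/4$, there is an odd continuous function $g_{\mathbf a,\rho}$ such that*

$$\mathcal Tg_{\mathbf a,\rho}(\mathbf w)=\varphi_{\mathbf a,\rho}(\mathbf w)-\varphi_{\mathbf a,\rho}(-\mathbf w),\qquad \|g_{\mathbf a,\rho}\|_2\le C_d\rho^{-1/2},\qquad \|g_{\mathbf a,\rho}\|_\infty\le C_d\rho^{-1-d/2}.$$

*Construction.* Fix $\mathbf a$ and let $U=B(\mathbf a,1/2)$. Start from the function $\kappa g_{\mathbf a,1/4}$, where $\kappa=c_d$ makes its supremum norm at most $1/4$. At each stage $j\ge j_0$, subtract $\alpha_jg_{\mathbf a_j,\rho_j}$, where $\mathbf a_j\in U$ is chosen below and

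$$\rho_j=(j\log^2j)^{-1/d},\qquad \alpha_j=2^{-j}\sqrt{\rho_j/\log j}.$$

Since $\sum_j\rho_j^d<\infty$ and $\alpha_j$ decays exponentially, we can take $j_0=C_d\ge8$ so large that the following hold for any choice of centers.

- We have $\rho_{j_0}\le1/8$ and $\sum_{j\ge j_0}\alpha_j\le\kappa/2$.
- The caps $B(\mathbf a_j,2\rho_j)$ have total measure less than $\sigma(B(\mathbf a,1/4))$.
- For all $j\ge j_0$, we have $\sum_{i\ge j}\alpha_i\|g_{\mathbf a_i,\rho_i}\|_\infty\le1/(4\log j)$.

Let $\theta_j$ be the function before stage $j$, and let $\theta$ be the limit. All these functions are bounded by $1/2$.

Let $\pi_j$ be the law of the learner's output $\mathbf w$ under $\theta_j$, when $n$ is uniform on $[4^{j-1},4^j)$. The set $U$ can be covered by $C_d\rho_j^{-d}$ caps of radius $\rho_j$ centered in $U$. We can therefore choose $\mathbf a_j\in U$ so that

$$A_j=B(\mathbf a_j,\rho_j)\cup U^c\qquad\text{satisfies}\qquad\pi_j(A_j)\ge c_d\rho_j^d .$$

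*Excess risk.* On $U$, all antipodal terms vanish, and $\mathcal T\theta=\kappa\varphi_{\mathbf a,1/4}-\sum_j\alpha_j\varphi_{\mathbf a_j,\rho_j}$. Outside $U$, we have $\mathcal T\theta\le\sum_j\alpha_j\le\kappa/2$. Some point of $B(\mathbf a,1/4)$ avoids all the caps $B(\mathbf a_j,2\rho_j)$, so $\max\mathcal T\theta=\kappa$. Under $\theta$ it follows that

$$\Delta(h_{\mathbf w})\ge\alpha_j/2\qquad\text{for all }\mathbf w\in A_j .$$

*Change of measure.* Let $q=\log j\ge2$. The likelihood ratio of one example under $\theta_j$ against $\theta$ is $1+V$, where

$$V=\frac{Y(\theta_j-\theta)(\bar X)}{1+Y\theta(\bar X)}.$$

Under $\theta$ we have $\mathbb EV=0$, $|V|\le2|\theta_j-\theta|(\bar X)$ and $q|V|\le1$. Lemma B.1 gives $\|\theta_j-\theta\|_2^2\le C_d4^{-j}/q$. Consequently,

$$\mathbb E(1+V)^q\le\mathbb Ee^{qV}\le1+q^2\,\mathbb EV^2\le\exp(C_dq4^{-j}).$$

For $n\le4^j$, the likelihood ratio of $n$ examples thus has $L_q$ norm at most $C_d$.

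Define $\pi_j'$ like $\pi_j$, but under $\theta$. Hölder's inequality gives $\pi_j(A_j)\le C_d\,\pi_j'(A_j)^{1-1/q}$. Since $\log(\rho_j^{-d})\le3q$,

$$\pi_j'(A_j)\ge(c_d\rho_j^d)^{q/(q-1)}\ge c_d\rho_j^d .$$

Hence the average of $\varepsilon_n$ over $[4^{j-1},4^j)$ is at least

$$c_d\alpha_j\rho_j^d\ge c_d2^{-j}j^{-1-1/(2d)}(\log j)^{-4}.$$

All $\varepsilon_n$ are nonnegative because the learner is proper. For $4^j\le T<4^{j+1}$, stage $j$ gives the bound on the regret and stage $j+2$ gives the bound on $\bar\varepsilon_T$. ∎

## Appendix C. Proof of Theorem 5.5

The divergent case follows from Theorem 4.2. Suppose now that the sum converges.

*Construction.* By monotonicity, $u_j=2^j\psi(4^j)$ is summable over $j\ge1$. Choose a positive summable sequence $u'_j$ with $u'_j/u_j\to\infty$. Let $r_j$ be proportional to $\sum_i(3/4)^{|i-j|}u'_i$, normalized so that $\sum_jr_j=1$. Then $r_j/u_j\to\infty$ and $r_{j+1}/r_j\in[3/4,4/3]$. Put

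$$t_j=\Big(\sum_{i>j}r_i\Big)^2,\qquad p_j=t_{j-1}-t_j=r_j(\sqrt{t_{j-1}}+\sqrt{t_j}),\qquad q_j=2^{-j}\sqrt{p_j}/32 .$$

Since $p_j\ge r_j^2$, we have $4^jp_j\to\infty$. Since $p_{j+1}\le\frac43p_j$, we have $\sum_{i\ge j}q_i\le4q_j$.

The distribution lies on the first coordinate axis and has four parts:

- mass $1/4$ spread uniformly on $[0,1]$, with fair labels, which we call noise;
- mass $q_j$ at $t_j$ with label $+1$, for each $j\ge1$;
- mass $1/4$ at $-1$ with label $-1$;
- the remaining mass, at least $1/4$, at $2$ with label $+1$.

The threshold at $0$ is optimal, and the excess risk of a halfspace is the mass of the atoms it misclassifies. A halfspace with excess risk below $q_j$ must therefore restrict to $[t,\infty)$ for some $t\in(-1,t_j]$.

*Behavior of ERM.* Fix $4^j\le n<4^{j+1}$ and put $a=\sqrt{np_j}$. Define:

- $A$, the number of examples at the atoms $t_i$ with $i\ge j$;
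- $S_1$, minus the sum of the labels of the $k_1$ noise examples in $(t_j,t_{j-1})$;
- $S_2\ge0$, the largest partial sum of the labels of the $k_2$ noise examples in $[0,t_j]$, read from right to left.

Every threshold in $(-1,t_j]$ makes at least $S_1-S_2-A$ more mistakes on the sample than the threshold $t_{j-1}$. When this quantity is positive, every ERM has excess risk at least $q_j$.

We have $\mathbb EA\le4nq_j\le a/4$, $\mathbb Ek_2=nt_j/4$ and $\mathbb Ek_1=a^2/4\to\infty$. By Markov's and Chebyshev's inequalities, for large $j$ the event

$$A<a,\qquad k_2\le nt_j,\qquad k_1\ge a^2/8$$

has probability at least $1/4$.

Condition on example positions in this event. Then $S_1$ and $S_2$ are independent. The central limit theorem gives $\mathbb P(S_1\ge2a)\ge c$. By the reflection principle, $\mathbb P(S_2\le a)$ is at least the probability that a simple random walk of length $k_2$ ends in $[-a,a]$. That probability is at least $c\min\{1,a/\sqrt{k_2}\}\ge c\sqrt{p_j/t_{j-1}}$. Therefore, for all large $j$,

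$$\varepsilon_n\ge cq_j\sqrt{p_j/t_{j-1}}\ge c2^{-j}r_j\ge\psi(4^j)\ge\psi(n).\qquad∎$$

## Appendix D. Proof of Key Lemmas

### D.1 Proof of Lemma 4.4

By Lemma E.1(d), partition $\mathcal H$ into $M$ deterministic cells of $D$-radius at most $4^{-j}$, with centers $h_c$ and $\log M\le Cv(j+1)$. Let $\Delta_c$ be the infimum of $\Delta$ on cell $c$. For $n\ge m_j$, integrating the tail bound in Lemma E.1(b) gives

$$\Big|\Phi_n(\beta)-\mathbb E\max_c[\mathbb G_n(h_c)-\beta\Delta_c]\Big|\le\mathbb E\sup_{D(h,h')\le4^{-j}}|\mathbb G_n(h)-\mathbb G_n(h')|\le C\sqrt v(j+1)2^{-j}.$$

Define $S(\mathbf z)=\eta^{-1}\log\sum_c\exp(\eta(z_c-\beta\Delta_c))$. This function is within $\eta^{-1}\log M$ of $\max_c(z_c-\beta\Delta_c)$. Its third derivative in a direction $\mathbf y$ is $\eta^2$ times a third central moment of the coordinates of $\mathbf y$, so it is at most $8\eta^2\|\mathbf y\|_\infty^3$ in absolute value.

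Write $\mathbf z_n=(\mathbb G_n(h_c))_c=n^{-1/2}\sum_{i\le n}\mathbf y_i$, where the $\mathbf y_i$ are i.i.d., centered and bounded by $1$ in each coordinate. Grouping examples in fours writes $\mathbf z_{4n}$ in the same form, with summands of the same mean and covariance that are bounded by $2$. Exchange the summands one at a time and apply Taylor's theorem. The terms of order one and two cancel in expectation, leaving

$$|\mathbb ES(\mathbf z_n)-\mathbb ES(\mathbf z_{4n})|\le C\eta^2/\sqrt n .$$

Sum this bound along $n,4n,16n,\dots$. The function $S$ is Lipschitz and the second moments of $\mathbf z_n$ do not depend on $n$. By the central limit theorem, $\mathbb ES(\mathbf z_{4^kn})$ thus converges to a Gaussian expectation that does not depend on $n$. For $n,n'\ge m_j$ we conclude that

$$|\Phi_n(\beta)-\Phi_{n'}(\beta)|\le C\Big(\sqrt v(j+1)2^{-j}+\frac{v(j+1)}\eta+\frac{\eta^2}{2^j\sqrt v}\Big).$$

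Taking $\eta=2^{j/3}\sqrt v$ proves the lemma. ∎

### D.2 Proof of Lemma B.1

Let $F(\mathbf w)=\varphi_{\mathbf a,\rho}(\mathbf w)-\varphi_{\mathbf a,\rho}(-\mathbf w)$, and let $F=\sum_{k\text{ odd}}F_k$ be its expansion in spherical harmonics. Its support has measure at most $C_d\rho^d$, and its derivatives of order $r$ are $O_{d,r}(\rho^{-r})$.

The spherical Laplacian has eigenvalue $-k(k+d-1)$ in degree $k$. Applying it $d$ times and using Parseval's identity gives

$$\sum_k\big(1+(k\rho)^{4d}\big)\|F_k\|_2^2\le C_d\rho^d .$$

Hence $\sum_kk^s\|F_k\|_2^2\le C_d\rho^{d-s}$ for $0\le s\le4d$.

Define $g_{\mathbf a,\rho}=\sum_kF_k/\mu_k$, with $\mu_k$ from Lemma E.2. Taking $s=d+1$ gives $\|g_{\mathbf a,\rho}\|_2^2\le C_d/\rho$. Lemma E.2, Cauchy–Schwarz and the case $s=2d+2$ give

$$\sum_k\frac{\|F_k\|_\infty}{|\mu_k|}\le C_d\sum_kk^d\|F_k\|_2\le C_d\Big(\sum_kk^{2d+2}\|F_k\|_2^2\Big)^{1/2}\le C_d\rho^{-1-d/2}.$$

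The series therefore converges uniformly to an odd continuous function, and $\mathcal Tg_{\mathbf a,\rho}=F$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1.** *Let $\mathcal H$ have VC dimension at most $v$, where $v\ge1$, and let $\rho\in(0,1]$.*

*(a) (Talagrand, 1994.) The expected Rademacher average of $\mathcal H$ on $n$ points and $\mathbb E\sup_h|\widehat{\mathrm{er}}(h)-\mathrm{er}(h)|$ are at most $C\sqrt{v/n}$.*

*(b) (Li, Long and Srinivasan, 2001.) Let $t>0$ and $a=v\log(e/\rho)+t$. With probability at least $1-e^{-t}$, every pair with $D(h,h')\le\rho$ satisfies*

$$|\widehat{\mathrm{er}}(h)-\widehat{\mathrm{er}}(h')-\mathrm{er}(h)+\mathrm{er}(h')|+|\widehat D(h,h')-D(h,h')|\le C\big(\sqrt{\rho a/n}+a/n\big).$$

*(c) (Blumer et al., 1989.) For $m\ge8/\rho$, the probability that some pair with $D(h,h')>\rho$ agrees on $m$ i.i.d. points is at most $2\Pi(2m)^22^{-\rho m/2}$.*

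*(d) (Haussler, 1995.) The class $\mathcal H$ has a $\rho$-cover in $D$ of size at most $e(v+1)(2e/\rho)^v$.*

Part (b) is the cited relative approximation bound applied to the sets $\{(x,y):h(x)\ne y=h'(x)\}$, which have VC dimension $O(v)$.

**Lemma E.2** (Groemer, 1996; Rubin, 1999). *On spherical harmonics of odd degree $k$ on $\mathbb S^d$, the operator $\mathcal T$ is multiplication by a number $\mu_k$ with $|\mu_k|$ proportional to $\Gamma(k/2)/\Gamma((k+d+1)/2)$. In particular, $|\mu_k|\ge c_dk^{-(d+1)/2}$. Every spherical harmonic $F_k$ of degree $k\ge1$ satisfies $\|F_k\|_\infty\le C_dk^{(d-1)/2}\|F_k\|_2$.*
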